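# An Inverse Theorem for Gaussian SVM Learning on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye and Zhou derived learning rates for the multi-Gaussian support vector machine (SVM) on a compact $d$-dimensional manifold $X$, assuming that the Bayes rule lies in the interpolation space $(L^1(X),H_2^1(X))_\theta$. We determine the exact rate for each individual non-constant Bayes rule in these spaces. The error is the expected excess misclassification error from $m$ samples, in the worst case over distributions with that Bayes rule and with marginal density below a fixed, sufficiently large bound. Up to constants it is given by an explicit formula in the $\mathbb K$-functional of the rule. The lower bound holds even if an oracle chooses, after seeing the sample, any variance and any regularization parameter above a fixed negative power of $m$. For the multi-Gaussian SVM it holds for every regularization parameter. Consequently, for $0<\theta\le1/2$, a non-constant rule is learned at the rate $(m\log^{d/2}m)^{-2\theta/(4\theta+d)}$ if and only if it belongs to $(L^1(X),H^1_2(X))_\theta$. In the same sense no non-constant rule, not even a half-space, is learned faster than $(m\log^{d/2}m)^{-1/(d+2)}$.

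**Key words and phrases:** support vector machine, Gaussian kernels, manifold learning, lower bound, inverse theorem, saturation, $\mathbb K$-functional.

## 1 Introduction and Gaussian SVM Classifiers

Ye and Zhou [19] proved that the SVM with Gaussians of flexible variance has a learning rate governed by the intrinsic dimension $d$ of the input manifold. If the Bayes rule lies in $(L^1(X),H^1_2(X))_\theta$, their rate is

$$
O\Big(\big(\log^2m/m\big)^{\theta/(6\theta+d)}\Big). \tag{1.1}
$$

Their proof bounds the misclassification error by a hinge risk, and the hinge risk by a $\mathbb K$-functional. Either step could lose a great deal, since a function can have the right sign while being far from the Bayes rule in $L^1$.

We show that the $\mathbb K$-functional is nevertheless the right quantity. It determines the worst-case misclassification error from above and **from below**, separately for each Bayes rule. We first describe the algorithms.

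### 1.1 Classification with the hinge loss

Let $X\subset\mathbb R^n$ and $Y=\{1,-1\}$. Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a probability measure $\rho$ on $X\times Y$. A **classifier** is a Borel function $f:X\to Y$, and its misclassification error is $\mathcal R(f)=\rho\{y\ne f(x)\}$. It is a **Bayes rule** if $P(y=f(x)\mid x)\ge1/2$ almost surely. For real-valued $g$ put

$$
\mathcal E(g)=\int(1-yg(x))_+\,d\rho,\qquad \mathcal E_{\mathbf z}(g)=\frac1m\sum_{i=1}^m(1-y_ig(x_i))_+ .
$$

If $f$ is a Bayes rule, Zhang's inequality [22] and the Lipschitz property of the loss give

$$
\mathcal R(\operatorname{sgn}g)-\mathcal R(f)\le\mathcal E(g)-\mathcal E(f)\le\int|g-f|\,d\rho_X. \tag{1.2}
$$

### 1.2 Gaussian and multi-Gaussian SVM

Let $(\mathcal H_\sigma,\|\cdot\|_\sigma)$ be the reproducing kernel Hilbert space on $X$ of $K_\sigma(x,x')=\exp(-|x-x'|^2/(2\sigma^2))$. The Gaussian SVM is

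$$
f_{\mathbf z,\sigma,\lambda}=\arg\min_{g\in\mathcal H_\sigma}\big\{\mathcal E_{\mathbf z}(g)+\lambda\|g\|_\sigma^2\big\}. \tag{1.3}
$$

By convexity, $g$ is this minimizer if and only if there are $\alpha_i\in[0,1]$ with

$$
g=\frac1{2\lambda m}\sum_{i=1}^m\alpha_iy_iK_\sigma(x_i,\cdot),\qquad
\alpha_i=\begin{cases}1&\text{if }y_ig(x_i)<1,\\0&\text{if }y_ig(x_i)>1.\end{cases} \tag{1.4}
$$

The **multi-Gaussian SVM** $f_{\mathbf z,\lambda}$ of [21, 19] minimizes (1.3) over $\sigma\in(0,\infty)$ as well. That infimum need not be attained. We therefore let $f_{\mathbf z,\lambda}=f_{\mathbf z,\hat\sigma,\lambda}$ for any measurable $\hat\sigma$ that attains it within $\min\{\lambda,1/m\}$. This includes exact minimizers when they exist.

### 1.3 Earlier work

Upper bounds for Gaussian SVM classifiers were developed in [17, 18, 13], among others. Ying and Campbell [20] improved the sample error for flexible variances by means of Rademacher chaos. Hamm and Steinwart [7] obtained adaptive rates on sets of low box-counting dimension under margin and noise conditions. The power of $m$ in our upper bound is the one these analyses suggest, although here the logarithm improves the rate. Optimality statements such as those in [7, 13] compare an upper bound with the minimax rate of a class. Such a comparison gives no lower bound for a single Bayes rule, whose minimax error is zero.

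Limitations of particular methods are well understood for estimators that are linear in the labels [6, 10]. The SVM is not linear, and only its sign matters here. Rates specific to the SVM were derived in [3] for a noiseless model with Gaussian design.

The form of our results follows strong converse inequalities in approximation theory [5] and the description of Besov spaces as the largest sets on which kernel density estimators attain a given rate [11]. Smale and Zhou [15] related the approximation error of kernel methods to interpolation spaces. We know of no earlier inverse theorem for the misclassification error of an SVM.

## 2 Main Results on Riemannian Manifolds

Throughout, $X$ is a connected compact $C^\infty$ submanifold of $\mathbb R^n$ without boundary, of dimension $d\ge1$, with volume measure $V$. The space $H^1_k(X)$ has the norm $\sum_{j\le k}\|\nabla^jg\|_{L^1(X)}$. As in [19], set

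$$
\mathbb K(f,t)=\inf_{g\in H^1_2(X)}\big\{\|f-g\|_{L^1(X)}+t\|g\|_{H^1_2(X)}\big\}.
$$

Then $f\in(L^1(X),H^1_2(X))_\theta$ means that $\sup_{t>0}t^{-\theta}\mathbb K(f,t)<\infty$. A classifier is *non-constant* if it takes each value on a set of positive volume.

Fix $A\ge3$ and $M\ge M_X$, where $M_X$ depends only on $X$ and is specified in §3.3.

**Definition 1.** For a classifier $f$, let $\mathcal P(f)$ be the set of distributions that have $f$ as a Bayes rule and satisfy $d\rho_X\le M\,dV$. Define

$$
e_m^{\rm multi}(f)=\inf_{\lambda>0}\ \sup_{\rho\in\mathcal P(f)}\mathbb E\big[\mathcal R(\operatorname{sgn}f_{\mathbf z,\lambda})-\mathcal R(f)\big],
$$

$$
e_m^{\rm oracle}(f)=\sup_{\rho\in\mathcal P(f)}\mathbb E\Big[\inf_{\sigma>0,\ \lambda\ge m^{-A}}\mathcal R(\operatorname{sgn}f_{\mathbf z,\sigma,\lambda})-\mathcal R(f)\Big].
$$

A density bound is also used for (1.1), in passing from $L^1_{\rho_X}$ to $L^1(X)$. The oracle error is a lower bound for every method that selects one of the functions (1.3) with $\lambda\ge m^{-A}$, including cross-validation. By Lemma 7, it is also a lower bound for the multi-Gaussian SVM with any data-dependent $\lambda>0$.

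Write $L=\log m$ and $m_*=mL^{d/2}$. The function $h\mapsto\mathbb K(f,h^2)$ is positive, continuous and nondecreasing. Hence there are unique $h_m>0$ and $\varepsilon_m(f)$ with

$$
\varepsilon_m(f)=\mathbb K(f,h_m^2)=(m_*h_m^d)^{-1/2}. \tag{2.1}
$$

**Theorem 1.** *Let $f$ be a non-constant classifier in $(L^1(X),H^1_2(X))_\theta$ for some $\theta>0$. There are $c,C>0$, independent of $m$, such that for all large $m$,*

$$
c\,\varepsilon_m(f)\le e_m^{\rm oracle}(f)\le e_m^{\rm multi}(f)\le C\varepsilon_m(f).
$$

Thus, with a suitable $\lambda$, choosing the variance by the training objective loses only a constant factor against the oracle in the worst case. Our second result assumes no regularity in advance. Put

$$
r_m(\theta)=(m\log^{d/2}m)^{-2\theta/(4\theta+d)}.
$$

**Theorem 2.** *Let $f$ be any non-constant classifier.*

*(a) (Inverse theorem.) For $0<\theta\le1/2$,*

$$
f\in(L^1(X),H^1_2(X))_\theta\iff e_m^{\rm multi}(f)=O(r_m(\theta))\iff e_m^{\rm oracle}(f)=O(r_m(\theta)).
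$$

*In this case the multi-Gaussian SVM attains the rate with $\lambda=1/(m\,r_m(\theta))$.*

*(b) (Saturation.) There is $c>0$ such that $e_m^{\rm oracle}(f)\ge c\,(m\log^{d/2}m)^{-1/(d+2)}$ for all large $m$.*

For $\theta>1/2$ the interpolation space contains only constant classifiers (Lemma 1; compare [2]). So Theorem 2 covers the whole nontrivial range of (1.1).

The saturation in (b) differs from that of the Gaussian convolution operator noted in [19]. The latter is removed by signed combinations of Gaussians [12], whereas (b) concerns the SVM solution itself. It applies to every half-space that divides $X$ nontrivially. For comparison, empirical risk minimization over half-spaces has excess error $O(m^{-1/2})$ on the same distributions [4].

**Example 1.** Each rate $r_m(\theta)$ is the exact rate of a fixed rule. If the two classes are separated by a smooth hypersurface of $X$, Lemma 1 gives $\mathbb K(f,h^2)\asymp h$, so $\varepsilon_m(f)\asymp r_m(1/2)$.

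For $\theta<1/2$ let $a/(a+1)=2\theta$. In a chart, set $f=-1$ on the slabs
$$\{u\in[0,1]^d:(2k+1)^{-a}<u_1\le(2k)^{-a}\},\qquad k\ge1,$$
and set $f=1$ elsewhere. The $h$-neighborhood of the boundary has volume $O(h^{2\theta})$. Each of the first $ch^{-1/(a+1)}$ slabs contributes at least $ch$ to the modulus in Lemma 1. Hence $\mathbb K(f,h^2)\asymp h^{2\theta}$ and $\varepsilon_m(f)\asymp r_m(\theta)$.

Both theorems rest on the following lower bound.

**Theorem 3.** *Let $f$ be a non-constant classifier and $\gamma>0$. For $m$ in an infinite set of integers, let $h=h(m)>0$ and $\delta=(m_*h^d)^{-1/2}$ satisfy*

$$
m^{-2/5}\le\delta\le m^{-\gamma},\qquad \mathbb K(f,h^2)\ge\delta. \tag{2.2}
$$

*Then there are $c>0$ and $\rho_m\in\mathcal P(f)$ such that, with probability tending to one,*

$$
\mathcal R(\operatorname{sgn}f_{\mathbf z,\sigma,\lambda})-\mathcal R(f)\ge c\delta\qquad\text{for all }\sigma>0\text{ and }\lambda\ge m^{-A}.
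$$

The distributions $\rho_m$ depend on $m$, while their Bayes rule does not. As in [19], we impose no low-noise condition and no lower bound on the density. We make no claim about (1.3) with a freely chosen variance and $\lambda$ smaller than every power of $1/m$.

Below, $c$ and $C$ denote positive constants that may depend on $X,M,A,f,\theta,\gamma$ and on fixed auxiliary choices. They do not depend on $m,\mathbf z,\sigma,\lambda$, and $m$ is assumed large.

## 3 Approximation of Classifiers by Gaussians

This section supplies the approximation estimates for both bounds. We use that $V(X\cap B(x,t))\le Ct^d$ for all $x\in\mathbb R^n$ and $t>0$, and that this volume is at least $ct^d$ if $x\in X$ and $t\le1$.

### 3.1 The $\mathbb K$-functional of a classifier

Define

$$
\omega(g,t)=t^{-d}\iint_{|x-x'|\le t}|g(x)-g(x')|\,dV(x)\,dV(x').
$$

The Poincaré inequality, local for small $t$ and global for large $t$, gives $\omega(g,t)\le Ct\|\nabla g\|_1$.

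Let $I_tg=(\sqrt{2\pi}\,t)^{-d}\int_XK_t(\cdot,x)g(x)\,dV(x)$. By [19, Proposition 4 and Theorem 2],

$$
\|I_tg\|_1\le C\|g\|_1,\qquad\|I_tg-g\|_1\le Ct^2\|g\|_{H^1_2}. \tag{3.1}
$$

**Lemma 1.** *Let $f$ be a non-constant classifier and $0<t\le1$. Then $ct\le\omega(f,t)\asymp\mathbb K(f,t^2)$. Moreover, there is $g_t\in C^\infty(X)$ with*

$$
\|f-g_t\|_1+t\|g_t\|_{H^1_1}+t^2\|g_t\|_{H^1_2}\le C\omega(f,t). \tag{3.2}
$$

*Proof.* Take a smooth $k\ge0$ supported in the unit ball of $\mathbb R^n$, with $k(0)>0$. Put

$$
k_t(x,x')=\frac{k((x-x')/t)}{\int_Xk((x-x'')/t)\,dV(x'')},\qquad g_t(x)=\int_Xk_t(x,x')f(x')\,dV(x').
$$

The kernel integrates to one in $x'$, and $|\nabla_x^jk_t|\le Ct^{-d-j}$ for $j\le2$. Subtracting $f(x)$ from $f(x')$ in the integrals for $g_t$ and its derivatives gives

$$
\|f-g_t\|_1+t\|\nabla g_t\|_1+t^2\|\nabla^2g_t\|_1\le C\omega(f,t).
$$

The Poincaré inequality now yields $0<\inf_{a\in\mathbb R}\|f-a\|_1\le C\omega(f,t)/t$. Since $|g_t|\le1$, we obtain (3.2), and hence $\mathbb K(f,t^2)\le C\omega(f,t)$.

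For fixed $x$, the difference $f(x')-f(x)$ does not change sign. Therefore

$$
|I_tf(x)-f(x)I_t1(x)|=(\sqrt{2\pi}\,t)^{-d}\int_XK_t(x,x')|f(x')-f(x)|\,dV(x').
$$

Integrating and using (3.1) gives $\omega(f,t)\le C(\mathbb K(f,t^2)+t^2)$. Finally, $\mathbb K(f,t^2)\ge t^2\|f\|_1$. □

In particular $\omega(f,t)\to0$ as $t\to0$, because $H^1_2(X)$ is dense in $L^1(X)$.

### 3.2 Approximation below the scale of the kernel

Fix a radial Schwartz function $\psi\ge0$ on $\mathbb R^n$ with $\psi(0)>0$ and with Fourier transform supported in the unit ball. Normalize it to have integral one over $d$-dimensional subspaces. Define

$$
J_tg(x)=t^{-d}\int_X\psi\Big(\frac{x-x'}t\Big)g(x')\,dV(x').
$$

**Lemma 2.** *For $0<t\le1$, the operators $J_t$ are uniformly bounded on $L^1$, $L^\infty$ and $H^1_1$, and $\|J_tg-g\|_1\le Ct\|g\|_{H^1_1}$. If $t\le\sigma\le1$, then*

$$
\|J_tg\|_\sigma\le C\sigma^{-d/2}e^{\sigma^2/(4t^2)}\|g\|_2. \tag{3.3}
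$$

*Proof.* Boundedness on $L^1$ and $L^\infty$ follows from the volume bound. Writing $X$ near $x$ as a graph over $T_xX$ shows that, for any Schwartz function $\Psi$,

$$
t^{-d}\int_X\Psi((x-x')/t)\,dV(x')=\int_{T_xX}\Psi+O(t).
$$

Apply this to $\psi$ and to its tangential derivatives, whose integrals over $T_xX$ vanish. We get $J_t1=1+O(t)$ and $|\nabla J_t1|\le C$.

Both $|J_tg-gJ_t1|$ and $t|\nabla J_tg-g\nabla J_t1|$ are bounded at $x$ by

$$
Ct^{-d}\int_X(1+|x-x'|/t)^{-d-2}|g(x')-g(x)|\,dV(x').
$$

This function has $L^1$ norm at most $C\sum_{j\ge0}4^{-j}\omega(g,2^jt)\le Ct\|\nabla g\|_1$. The first assertion follows.

The function $G=J_tg$ is defined on all of $\mathbb R^n$ and has spectrum in $|\xi|\le1/t$. By Cauchy–Schwarz, $G^2\le CJ_t(g^2)$, so $\|G\|^2_{L^2(\mathbb R^n)}\le Ct^{n-d}\|g\|_2^2$. Restriction to $X$ does not increase the reproducing kernel norm. Hence

$$
\|G\|_\sigma^2\le C\sigma^{-n}\int|\widehat G(\xi)|^2e^{\sigma^2|\xi|^2/2}\,d\xi\le C\sigma^{-n}t^{n-d}e^{\sigma^2/(2t^2)}\|g\|_2^2.
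$$

Since $t\le\sigma$, this proves (3.3). □

The next proposition is the source of the logarithmic gain. A Gaussian of width $\sigma$ resolves the smaller scale $h$ with no increase in the order of the norm.

**Proposition 1.** *Let $f$ be a non-constant classifier in $(L^1(X),H^1_2(X))_\theta$. For small $h$ and $\sigma=h\sqrt{\theta\log(1/h)}$, there is $g\in\mathcal H_\sigma$ with*

$$
\|g-f\|_1\le C\,\mathbb K(f,h^2),\qquad\|g\|_\sigma^2\le C\sigma^{-d}.
$$

*Proof.* Let $r=f-J_\sigma f$ and $g=J_\sigma f+J_hr$. Then $f-g=(\mathrm{Id}-J_h)(\mathrm{Id}-J_\sigma)f$. Writing $f=(f-g_h)+g_h$ and applying Lemmas 1 and 2 gives the first bound.

The same lemmas give $\|r\|_2^2\le C\|r\|_1\le C\omega(f,\sigma)\le C\sigma^{2\theta}$. By (3.3),
$$\|g\|^2_\sigma\le C\sigma^{-d}(1+h^{-\theta/2}\sigma^{2\theta})\le C\sigma^{-d}.\qquad\square$$

### 3.3 Frequencies in a chart

Write $B_a=[-a,a]^d$. Fix finitely many charts $\Phi$, each defined on a neighborhood of $B_3$, such that the images of the interior of $B_{1/4}$ cover $X$. They are bi-Lipschitz on $B_3$ for the Euclidean distance. Let $M_X$ be the largest reciprocal of their Jacobians on $B_3$.

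Fix $\chi\in C_c^\infty((-3,3)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $B_2$. For a function $g$ on $X$, regard $\tilde g=\chi\cdot(g\circ\Phi)$ as a function on $\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$. For $F$ on $\mathbb T^d$ put

$$
\operatorname{tail}(F,R)=\Big(\sum_{|k|\ge R}|\widehat F(k)|^2\Big)^{1/2}.
$$

**Lemma 3.** *For every integer $q\ge1$ there are $c_q,C_q>0$ such that, for $g\in\mathcal H_\sigma$, $s=\min\{\sigma,1\}$ and $R\ge1/s$,*

$$
\operatorname{tail}(\tilde g,R)\le C_q\,s^{d/2}\|g\|_\sigma\big(e^{-c_qs^2R^2}+R^{-q}\big).
$$

*Proof.* By the usual feature map of the Gaussian kernel [16, §4.4], $g$ is the restriction of an entire function

$$
G(z)=c_n\sigma^{-n/2}\int_{\mathbb R^n}e^{-(z-x)\cdot(z-x)/\sigma^2}g_0(x)\,dx,\qquad\|g_0\|_{L^2(\mathbb R^n)}=\|g\|_\sigma.
$$

Let $U(u)^2=\int e^{-|\Phi(u)-x|^2/(2\sigma^2)}g_0(x)^2\,dx$. Then $\|U\|_{L^2(B_3)}\le Cs^{d/2}\|g\|_\sigma$. For real $x$ and complex $\zeta$ we have $-\operatorname{Re}\,(x+\zeta)\cdot(x+\zeta)\le-|x|^2/2+|\zeta|^2$. Cauchy–Schwarz, followed by Cauchy's estimate on discs of radius $s$, gives

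$$
|G(\Phi(u)+\zeta)|+s|\nabla G(\Phi(u)+\zeta)|\le Ce^{2|\zeta|^2/s^2}U(u).
$$

Since $\Phi$ need not be analytic, we use an almost analytic extension (see [9, §3.1]). For $N=2q+1$ and $0\le v\le1$ put

$$
\Phi_v=\sum_{l=0}^N\frac{(iv)^l}{l!}\partial_1^l\Phi,\qquad\chi_v=\sum_{l=0}^N\frac{(iv)^l}{l!}\partial_1^l\chi,\qquad F_v=\chi_v\cdot(G\circ\Phi_v).
$$

Then $|\Phi_v-\Phi|\le Cv$, and applying $\partial_v-i\partial_1$ to $\Phi_v$ or $\chi_v$ gives $O(v^N)$. As $G$ is holomorphic, the function $H_v=(\partial_v-i\partial_1)F_v$ and $F_v$ satisfy

$$
\|F_v\|_2\le Ce^{C_0v^2/s^2}\|U\|_2,\qquad\|H_v\|_2\le Cs^{-1}v^Ne^{C_0v^2/s^2}\|U\|_2 .
$$

Taking Fourier coefficients and integrating in $v$, we find for $0<b\le1$ that

$$
\widehat F_0(k)=e^{k_1b}\widehat F_b(k)-\int_0^be^{k_1v}\widehat H_v(k)\,dv.
$$

Let $R_1=R/\sqrt d$ and $b=\min\{s^2R_1/(2C_0),R^{-1/2}\}$. For $v\le b$ we have $C_0v^2/s^2\le R_1v/2$. So the $\ell^2$ norm of $\widehat F_0$ over $k_1\le-R_1$ is at most

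$$
C\|U\|_2\big(e^{-R_1b/2}+b^{N+1}/s\big)\le C\|U\|_2\big(e^{-cs^2R^2}+R^{-q}\big).
$$

The same holds in each coordinate. Since $F_0=\tilde g$ is real, it also holds for the opposite half-spaces. These half-spaces cover $\{|k|\ge R\}$. □

For $R\ge1$ and $0<\eta\le1$ define

$$
\mathcal F(R,\eta)=\{F\in C^\infty(\mathbb T^d;\mathbb R):\operatorname{tail}(F,aR)\le\eta a^{-2d-1}\text{ for all }a\ge1\}.
$$

**Lemma 4.** *There is $C_1\ge1$ with the following property for large $m$. Let $\|g\|_\sigma^2\le m^A$, $s=\min\{\sigma,1\}$ and $T=\log(e+s^d\|g\|_\sigma^2)$. If $R\ge\max\{C_1\sqrt T/s,\ m^{1/(6d)}\}$, then*
$$\tilde g\in\mathcal F(R,1)\cap\mathcal F(R\sqrt L,1/m).$$

*Proof.* In Lemma 3, bound $s^{d/2}\|g\|_\sigma$ by $e^{T/2}$ in the first term and by $m^{A/2}$ in the second. Choosing first $q$ and then $C_1$ large gives

$$
\operatorname{tail}(\tilde g,aR)\le\tfrac12e^{-(2d+1)a^2}+\tfrac1{2m}a^{-2d-1},\qquad a\ge1.
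$$

Apply this with $a$ and with $a\sqrt L$. □

We also need a maximal estimate for these classes. Let $S_R$ be the Fourier multiplier $\zeta(k/R)$, where $0\le\zeta\le1$ is smooth and even, equals one on the unit ball, and vanishes outside the ball of radius two. For any fixed $q>d$, its kernel, and $R^{-1}$ times the gradient of its kernel, are bounded by a constant times

$$
\kappa_R(u)=R^d(1+R|u|)^{-q}.
$$

Here $|u|$ is the distance to zero on the torus. Set

$$
F^*_R(u)=\sup_{|v-u|\le1/R}\big(|F(v)|+R^{-1}|\nabla F(v)|\big).
$$

If $P$ has spectrum in $|k|\le aR$ with $a\ge1$, then $P=S_{aR}P$. Cauchy–Schwarz and $\kappa_{aR}\le a^d\kappa_R$ give $(P_R^*)^2\le Ca^{d+2}\kappa_R*P^2$. Thus $\|P_R^*\|_2\le Ca^{1+d/2}\|P\|_2$. Summing over the pieces $(S_{2^{j+1}aR}-S_{2^jaR})F$, $j\ge0$, we obtain

$$
\|(F-S_{aR}F)^*_R\|_2\le C\eta a^{-d},\qquad F\in\mathcal F(R,\eta),\quad a\ge1. \tag{3.4}
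$$

## 4 A Lower Bound for All Variances

In this section we prove Theorem 3, and we assume (2.2) throughout.

### 4.1 Ideas of the proof

The labels will be almost pure noise, with two kinds of signal. One is a weak background with the sign of $f$. The other lies in cubes of side about $h$ that meet both classes. In each such cube the positive signal has twice the mass of the negative signal.

An SVM solution has an effective scale $t$, determined by its variance and its norm. If $t$ is small, the solution follows the noise and misclassifies the background. If $t$ is large, an accurate solution must vanish in most of the cubes and be nearly zero throughout them. This contradicts optimality, since the net signal in each cube is positive.

In both cases we test (1.4) against a nonnegative $G\in\mathcal H_\sigma$. For $g=f_{\mathbf z,\sigma,\lambda}$,

$$
2\lambda\langle g,G\rangle_\sigma=\frac1m\sum_iy_iG(x_i)-\frac1m\sum_i(1-\alpha_i)y_iG(x_i). \tag{4.1}
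$$

Let $\pi$ denote truncation to $[-1,1]$. The last sum in (4.1) is controlled by the identity

$$
\Gamma:=\frac1m\sum_iy_i\pi g(x_i)=\frac1m\sum_i(-y_ig(x_i)-1)_++2\lambda\|g\|_\sigma^2+\frac1m\sum_i(1-\alpha_i). \tag{4.2}
$$

To verify it, put $v=y_ig(x_i)$. In each of the cases $v<1$, $v=1$ and $v>1$ we have $\pi v=(-v-1)_++\alpha_iv+1-\alpha_i$. Now average and use (1.4). The three terms on the right of (4.2) are nonnegative, so each is at most $\Gamma$.

### 4.2 The distribution

By (2.2), $h\le m^{-1/(5d)}$. By Lemma 1, $\omega(f,h)\ge c\delta$. Any two points of $X$ within distance $h$ lie in a common set $\Phi(B_{1/4})$, so one chart carries a fixed fraction of $\omega(f,h)$. Treating the finitely many charts separately, we may assume that it is the same chart for all $m$.

Let $S=\{u\in B_3:f(\Phi(u))=1\}$ and $S'=S\cap B_{1/4}$. Write $|E|$ for the Lebesgue measure of a set $E$. We shall count only errors where $fg<0$, and these are unchanged when $f$ and all labels change sign. We may therefore assume $|S'|\ge|B_{1/4}|/2$.

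The pairs $(u,v)\in S'\times(B_{1/4}\setminus S)$ with $|u-v|\le C_2h$ have measure at least $ch^d\delta$. A randomly translated grid of side $\ell=2C_2h$ puts each such pair in one cube with probability at least $2^{-d}$. So for some grid, its cubes $Q\subset B_{1/2}$ satisfy $\sum_Q|Q\cap S|\,|Q\setminus S|\ge ch^d\delta$. Consequently there are weights with

$$
0\le w_Q\le2^{-d-4}\min\{|Q\cap S|,|Q\setminus S|\},\qquad W:=\sum_Qw_Q=c_1\delta.
$$

Discard the cubes of zero weight.

There is $C_3\ge1$, depending only on $n$, such that every $\sigma$-separated set $\{z_j\}\subset\mathbb R^n$ satisfies

$$
\sum_jK_\sigma(z_j,\cdot)\le C_3,\qquad\sum_j|\nabla K_\sigma(z_j,\cdot)|\le C_3/\sigma. \tag{4.3}
$$

Let $D=(1,2]^d$ and $\beta=1/(8C_3(2^d+1))$. On $B_1\cup D$ define $b=b_0+b_1$, where

$$
b_0=\beta W\,f\circ\Phi,\qquad b_1=\sum_Qw_Q\Big(\frac{2\cdot\mathbf 1_{Q\cap S}}{|Q\cap S|}-\frac{\mathbf 1_{Q\setminus S}}{|Q\setminus S|}\Big).
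$$

Then

$$
\int|b_0|=\frac W{8C_3},\qquad\int_Qb_1=w_Q,\qquad\int_Q|b_1|=3w_Q. \tag{4.4}
$$

Let $p=2\beta W$ on $D$ and $p=2^{-d}(1-2\beta W)$ on $B_1$. This is a probability density, and $2|b|\le p\le1$ for large $m$. Define $\rho_m$ by drawing $u$ with density $p$ and setting

$$
x=\Phi(u),\qquad P(y\mid x)=\tfrac12\big(1+y\,b(u)/p(u)\big)\in[\tfrac14,\tfrac34].
$$

Since $b$ has the sign of $f\circ\Phi$, we have $\rho_m\in\mathcal P(f)$. For continuous $g$ and $F=\tilde g$, the excess error of $\operatorname{sgn}g$ is at least the integral of $|b|$ over $\{F\cdot(f\circ\Phi)<0\}$. It is therefore at least

$$
\Delta(F):=\beta W\,\big|\{u\in B_1\cup D:F(u)f(\Phi(u))<0\}\big|+\sum_{Q:\ F\text{ has no zero in }Q}w_Q. \tag{4.5}
$$

### 4.3 Typical samples

Write $x_i=\Phi(u_i)$, and put

$$
r_0=(m\delta)^{-1/d},\qquad\mathcal T=[r_0/L^3,\ hL^2],\qquad\nu(\tau)=(m\tau^d)^{-1/2}.
$$

By (2.2), we have $r_0\le h$ and $hL^2\le m^{-1/(6d)}$, and $\nu\to0$ uniformly on $\mathcal T$. Choose $r\asymp r_0/L^4$ with $1/r$ an integer. Then $mr^d\ge m^{\gamma/2}$.

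For $\Psi=\psi$ or $\Psi(x)=e^{-|x|^2/2}$, and $\tau\in\mathcal T$, define

$$
Z_\tau(u)=\frac1{m\tau^d}\sum_iy_i\Psi\Big(\frac{x_i-\Phi(u)}\tau\Big),\qquad Y_\tau=\int_{S'}\vartheta\Big(\frac{Z_\tau(u)}{\nu(\tau)}\Big)du.
$$

Here $\vartheta$ equals one on $(-\infty,-2]$, equals zero on $[-1,\infty)$, and is linear in between.

**Lemma 5.** *With probability tending to one, the following hold.*

*(a) Every cube of the grid $r\mathbb Z^d$ contains at most $2mr^d$ of the points $u_i$. Every such cube in $B_1$ contains at least $cmr^d$ points of each label.*

*(b) Whenever $1/R\in\mathcal T$ and $F\in\mathcal F(R,1)$,*

$$
\Big|\frac1m\sum_iy_i\pi F(u_i)-\int b\,\pi F\Big|\le C\nu(1/R).
$$

*(c) $|Y_\tau-\mathbb EY_\tau|\le1/L$ for all $\tau\in\mathcal T$ and both choices of $\Psi$.*

*(d) There is a subset of $D$ of measure at least $c$ whose points $u$ have the following property. Exactly one $x_i$ lies within $4r_0$ of $\Phi(u)$, it lies within $r_0$ of $\Phi(u)$, and $y_i=-f(\Phi(u))$.*

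*Proof.* The concentration and chaining inequalities used here can be found in [1].

(a) By Chernoff's inequality and a union bound, (a) fails with probability at most $1/m$.

(b) Fix $R$ with $1/R\ge r$. Under (a), each ball of radius $1/R$ contains at most $CmR^{-d}$ sample points. For smooth $H$, the value $H(u_i)^2$ is at most the average of $(H_R^*)^2$ over the ball of radius $1/R$ about $u_i$. Hence $m^{-1}\sum_iH(u_i)^2\le C\|H^*_R\|_2^2$.

By (3.4), for $0<\epsilon\le1$ the class $\mathcal F(R,1)$ thus lies within empirical $L^2$ distance $\epsilon/2$ of a linear space of dimension at most $CR^d/\epsilon$. The truncations of a space of dimension $N$ have pseudo-dimension at most $N$. Their $L^2$ entropy at radius $\epsilon/2$ is therefore at most $CN\log(e/\epsilon)$ [8]. So $\pi\mathcal F(R,1)$ has empirical entropy at most $CR^d\epsilon^{-1}\log(e/\epsilon)$.

Symmetrization and Dudley's integral bound the expected supremum in (b) by $C\nu(1/R)+2/m$. By the bounded differences inequality, the supremum exceeds its mean by $\nu(1/R)$ with probability at most $e^{-R^d/2}$. The classes increase with $R$, so a union bound over $O(L)$ dyadic values of $R$ proves (b).

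(c) Changing one observation changes $Y_\tau$ by at most $C/(m\nu(\tau))$. A deviation of $1/(2L)$ therefore has probability at most $2\exp(-c\tau^{-d}/L^2)$. Also, $Y_\tau$ is Lipschitz on $\mathcal T$ with constant at most $m^C$. A union bound over a net of polynomial size proves (c).

(d) For $u\in[5/4,7/4]^d$, the balls of radii $r_0$ and $4r_0$ about $\Phi(u)$ both have probability of order $1/m$. So $u$ has the stated property with probability at least $c$. Changing one observation changes the measure of the set of such $u$ by at most $Cr_0^d$. By the Efron–Stein inequality, this measure has variance at most $Cmr_0^{2d}=C/(m\delta^2)$, which tends to zero. □

### 4.4 A gradient estimate

Both labels occur throughout $B_1$, so large values of $|F|$ are penalized by the loss. This gives a Bernstein-type inequality with an exceptional set controlled by

$$
\Omega(F)=\frac1m\sum_i(-y_iF(u_i)-1)_+ .
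$$

**Lemma 6.** *Suppose that Lemma 5(a) holds, $1/R\in\mathcal T$, $F\in\mathcal F(R,\eta)$ and $\|F\|_\infty\le m^A$. Then, for a constant $C_4$,*

$$
\int_{B_{3/4}}(F_R^*-C_4)_+\le C\big(\Omega(F)+\eta+1/m\big).
$$

*Proof.* Let $q=6d(A+2)$ and $\varpi(u)=(1+R\operatorname{dist}(u,B_{3/4}))^{-q}$. Take $\kappa_R$ with exponent $q+d+1$, so that $\kappa_R*\varpi\le C\varpi$.

Put $F_+=(|F|-2)_+$. Since $(S_RF)_R^*\le C\kappa_R*|F|$, we have

$$
F^*_R\le C_4+\Theta,\qquad\Theta:=C\kappa_R*F_++(F-S_RF)_R^*.
$$

By (3.4),

$$
\int\varpi\Theta\le C\int\varpi F_++C\eta. \tag{4.6}
$$

Let $u$ lie in a cube $P\subset B_1$ of the grid $r\mathbb Z^d$, and note that $rR\le C/L$. For each $u_i\in P$ with $y_i=-\operatorname{sgn}F(u)$,

$$
|F(u)|\le1+(-y_iF(u_i)-1)_++\frac CL\big(C_4+\Theta(u)\big).
$$

There are at least $cmr^d$ such points. Averaging over them gives, for large $m$,

$$
F_+(u)\le\frac C{mr^d}\sum_{u_i\in P}(-y_iF(u_i)-1)_++\frac CL\Theta(u).
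$$

Outside $B_1$ we have $\varpi F_+\le(R/4)^{-q}m^A\le1/m$. Therefore

$$
\int\varpi F_+\le C\Omega(F)+\frac Cm+\frac CL\int\varpi\Theta.
$$

Insert this in (4.6) and absorb the last term. Since $\varpi=1$ on $B_{3/4}$, the lemma follows. □

### 4.5 Proof of Theorem 3

We show that, for large $m$, every sample satisfying Lemma 5 has $\Delta(\tilde f_{\mathbf z,\sigma,\lambda})\ge c\delta$ for all $\sigma>0$ and $\lambda\ge m^{-A}$.

Suppose this is false. Then along a sequence $m\to\infty$ there are such samples and parameters for which $g=f_{\mathbf z,\sigma,\lambda}$ and $F=\tilde g$ satisfy $\Delta(F)=o(\delta)$. By (4.5),

$$
\big|\{u\in B_1\cup D:F(u)f(\Phi(u))<0\}\big|\to0, \tag{4.7}
$$

$$
\sum_{Q:\ F\text{ has no zero in }Q}w_Q=o(W). \tag{4.8}
$$

We reach a contradiction in four steps, passing to subsequences when needed.

**Step 1: Very small variances.** Suppose that $\sigma\le r_0/L$, and take $u$ and $x_i$ as in Lemma 5(d). All other sample points are at distance at least $3r_0$ from $x_i$. If $\alpha_i<1$, then $y_ig(x_i)\ge1$, and (1.4) gives $2\lambda m\le\alpha_i+me^{-9L^2/2}$. So $\alpha_i\ge m^{-A}$ in every case. It follows that

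$$
2\lambda m\,y_iF(u)\ge e^{-r_0^2/(2\sigma^2)}\big(m^{-A}-me^{-15L^2/2}\big)>0.
$$

Since $y_i=-f(\Phi(u))$, this contradicts (4.7). Thus $\sigma>r_0/L$ for large $m$.

**Step 2: The effective scale.** Comparison with the zero function in (1.3) gives $\|g\|_\sigma^2\le1/\lambda\le m^A$. In particular $\|F\|_\infty\le m^A$. Set

$$
s=\min\{\sigma,1\},\qquad T=\log(e+s^d\|g\|_\sigma^2),\qquad t=\min\{s/\sqrt T,\ hL\},\qquad R=C_1/t.
$$

Then $1\le T\le(A+1)L$ and $cr_0L^{-3/2}\le t\le hL$. So $t$, $1/R$, $1/(2R)$ and $1/(R\sqrt L)$ all lie in $\mathcal T$. By Lemma 4,
$$F\in\mathcal F(R,1)\cap\mathcal F(R\sqrt L,1/m).$$
Now (4.2), (4.4) and Lemma 5(b) give

$$
\Omega(F)\le\Gamma\le\frac W{8C_3}+\int|b_1|\,|\pi F|+C\nu(t)\le C(\delta+\nu(t)). \tag{4.9}
$$

Observe that $\nu(t)/\delta=(h\sqrt L/t)^{d/2}$. Along a subsequence, this ratio either tends to zero or is bounded away from zero.

**Step 3: The case $\nu(t)=o(\delta)$.** Put $R'=R\sqrt L$ and $a=(\ell R')^{1/2}$, so that $a\to0$. Lemma 6 with $\eta=1/m$ and (4.9) give

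$$
\int_{B_{3/4}}(F^*_{R'}-C_4)_+\le C\delta.
$$

Suppose that $Q$ contains a zero of $F$ and $\sup_Q|F|>a$. Then $|\nabla F|\ge a/(\sqrt d\,\ell)$ somewhere in $Q$. Since $\sqrt d\,\ell\le1/R'$, we get $F^*_{R'}\ge1/(\sqrt d\,a)$ throughout $Q$. The total volume of these cubes, and hence their total weight, is at most $Ca\delta=o(W)$.

Together with (4.8), this shows that $|F|\le a$ on cubes of total weight $W-o(W)$. So $\int|b_1||\pi F|=o(W)$, and (4.9) improves to

$$
\Gamma\le\frac W{8C_3}+o(W). \tag{4.10}
$$

Let $\{z_j\}$ be a maximal $\sigma$-separated subset of the zero set of $g$ in $X$, and put

$$
G=\sum_jK_\sigma(z_j,\cdot).
$$

Then $\langle g,G\rangle_\sigma=\sum_jg(z_j)=0$, and $G\ge e^{-1/2}$ at every zero of $g$. By (4.3), $0\le G\le C_3$ and $\|G\|_\sigma^2=\sum_jG(z_j)\le Cs^{-d}$.

For a large constant $C$ we thus have $0\le G/C\le1$ and, by Lemma 4, $\tilde G/C\in\mathcal F(2R,1)$. Lemma 5(b) gives

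$$
\frac1m\sum_iy_iG(x_i)=\int b\,\tilde G+o(W).
$$

The oscillation of $\tilde G$ on a cube $Q$ is at most $Ch/\sigma\le Ch/t=o(1)$. If $Q$ contains a zero of $F$, then (4.4) gives $\int_Qb_1\tilde G\ge(e^{-1/2}-o(1))w_Q$. The other cubes contribute $o(W)$ by (4.8), and $|\int b_0\tilde G|\le W/8$.

Now (4.1), (4.2) and (4.10) yield

$$
0\ge\int b\,\tilde G-o(W)-C_3\Gamma\ge\big(e^{-1/2}-\tfrac14-o(1)\big)W,
$$

which is impossible.

**Step 4: The case $\nu(t)\ge c\delta$.** Here $t\le Ch\sqrt L<hL$, so $t=s/\sqrt T$. It follows that $s\le ChL<1$, so $s=\sigma\in\mathcal T$. Along a further subsequence, one of two alternatives holds:

- If $T$ is bounded, put $\tau=\sigma$ and $\Psi(x)=e^{-|x|^2/2}$.
- If $T\to\infty$, put $\tau=t$ and $\Psi=\psi$.

Constants may now depend on the subsequence. In both alternatives $\tau\asymp t\asymp1/R$. With $\nu=\nu(\tau)$, we have $\int|b|\le C\nu$ and $\Gamma\le C\nu$.

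*The smoothed labels are negative on a substantial set.* By Fubini's theorem, $\int_{S'}|\mathbb EZ_\tau|\le C\int|b|\le C\nu$. So $|\mathbb EZ_\tau(u)|\le C\nu$ on at least half of $S'$.

For $u\in S'$, the variables $y_i\Psi((x_i-\Phi(u))/\tau)$ are bounded and have variance of order $\tau^d$. Hence $Z_\tau(u)$ has standard deviation of order $\nu$, and the error in the Berry–Esseen theorem is $O(\nu)=o(1)$. Thus $P\{Z_\tau(u)\le-2\nu\}\ge c$ on half of $S'$, and $\mathbb EY_\tau\ge c$. These expectations are taken with $\tau$ held fixed. Since Lemma 5(c) is uniform in $\tau$, for our sample the set

$$
E_0=\{u\in S':Z_\tau(u)\le-\nu\}
$$

has measure at least $3c_2$, for some $c_2>0$.

*Few points of $S'$ are near a point where $F\le-1$.* Let $H=\{v\in B_{1/2}:F(v)\le-1\}$. For fixed $a\ge1$ let $N_a=\{u\in S':\operatorname{dist}(u,H)\le a\tau\}$. We claim that $|N_a|\to0$.

Lemma 6 with $\eta=1$ gives $\int_{B_{3/4}}F^*_R\le C$, because $\Omega(F)\le\Gamma\le1$. Fix $\Lambda\ge2$ and let $v\in H$. If $|\nabla F|\le\Lambda R$ on the ball $B(v,1/(2R))$, then $F<0$ on the open ball $B(v,1/(\Lambda R))$. Otherwise $F_R^*>\Lambda$ on all of $B(v,1/(2R))$.

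Hence, within distance $Ca\tau$ of any $u\in N_a$, either $\{F<0\}$ has measure at least $c(\tau/\Lambda)^d$ or $\{F_R^*>\Lambda\}$ has measure at least $c\tau^d$. Apply Fubini's theorem, splitting $\{F<0\}$ into its parts inside and outside $S$. This gives

$$
|N_a|\le C(a\Lambda)^d\Big(|S\cap B_1\cap\{F<0\}|+\omega(f,Ca\tau)\Big)+\frac{Ca^d}\Lambda .
$$

The expression in parentheses tends to zero by (4.7) and Lemma 1. Since $\Lambda$ is arbitrary, the claim follows.

*The test function.* By the claim and (4.7), the set $E=\{u\in E_0\setminus N_a:F(u)\ge0\}$ has measure at least $2c_2$ for large $m$. Define

$$
G(x)=\tau^{-d}\int_E\Psi\Big(\frac{x-\Phi(u)}\tau\Big)du\ \ge0.
$$

In both alternatives $G\in\mathcal H_\sigma$, and $m^{-1}\sum_iy_iG(x_i)=\int_EZ_\tau\le-2c_2\nu$.

If $y_i=-1$ and $\alpha_i<1$, then $F(u_i)\le-1$. So $u_i\in H$ or $u_i\notin B_{1/2}$. In either case $\operatorname{dist}(u_i,E)\ge a\tau$ for large $m$, and the decay of $\Psi$ gives $G(x_i)\le C/a$. By (4.1) and (4.2),

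$$
2\lambda\langle g,G\rangle_\sigma\le-2c_2\nu+C\Gamma/a\le-c_2\nu, \tag{4.11}
$$

once $a$ is fixed sufficiently large.

If $T$ is bounded, the reproducing property gives $\langle g,G\rangle_\sigma=\sigma^{-d}\int_EF\ge0$. This contradicts (4.11).

If $T\to\infty$, then $G$ is the image under $J_t$ of a function bounded by $M_X$. Since $\sigma^2/t^2=T$, (3.3) gives $\|G\|_\sigma\le C\sigma^{-d/2}e^{T/4}$. By definition, $\|g\|_\sigma=\sigma^{-d/2}(e^T-e)^{1/2}$. Using $2\lambda\|g\|_\sigma^2\le\Gamma$, we obtain

$$
2\lambda|\langle g,G\rangle_\sigma|\le\Gamma\,\frac{\|G\|_\sigma}{\|g\|_\sigma}\le\frac{C\nu\,e^{T/4}}{(e^T-e)^{1/2}}=o(\nu).
$$

This also contradicts (4.11), and Theorem 3 is proved. □

## 5 Learning Rates

It remains to prove the matching upper bound and to combine the estimates.

### 5.1 The multi-Gaussian SVM

First we show that very small regularization parameters give the multi-Gaussian SVM no additional solutions.

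**Lemma 7.** *If the $x_i$ are distinct and $m\ge3$, then for every $\lambda>0$ the function $f_{\mathbf z,\lambda}$ equals $f_{\mathbf z,\sigma,\lambda'}$ for some $\sigma>0$ and $\lambda'\ge m^{-3}$. In particular, $e_m^{\rm oracle}(f)\le e_m^{\rm multi}(f)$.*

*Proof.* Let $\lambda<m^{-3}$ and $g=f_{\mathbf z,\lambda}$. As $\sigma\to0$, the objective at $\sum_iy_iK_\sigma(x_i,\cdot)$ tends to $\lambda m$. So the objective at $g$ is at most $\lambda(m+1)$.

Put $a_i=\alpha_i/(2\lambda m)$. By (1.4),

$$
\sum_ia_i=\sum_ia_iy_ig(x_i)+\sum_ia_i(1-y_ig(x_i))=\|g\|_{\hat\sigma}^2+\frac{\mathcal E_{\mathbf z}(g)}{2\lambda}\le m+1.
$$

With $\lambda'=m^{-3}$, the numbers $\alpha_i'=2\lambda'ma_i$ thus satisfy $\alpha_i\le\alpha_i'<1$. In particular $y_ig(x_i)\ge1$ for all $i$. So (1.4) holds with $\lambda'$ and $\alpha_i'$. Finally, the $x_i$ are almost surely distinct under every $\rho\in\mathcal P(f)$. □

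**Proposition 2.** *Let $f$ be a non-constant classifier in $(L^1(X),H^1_2(X))_\theta$. Let $m^{-1/d}\le h\le m^{-1/(5d)}$, $\delta=(m_*h^d)^{-1/2}$ and $\lambda=1/(m\delta)$. Then for every $\rho\in\mathcal P(f)$,*

$$
\mathbb E\big[\mathcal R(\operatorname{sgn}f_{\mathbf z,\lambda})-\mathcal R(f)\big]\le C\big(\mathbb K(f,h^2)+\delta\big).
$$

*Proof.* For independent random signs $\xi_i$ we have

$$
\mathbb E_\xi\sup_{\sigma>0}\Big\|\sum_i\xi_iK_\sigma(x_i,\cdot)\Big\|_\sigma^2\le Cm. \tag{5.1}
$$

This is a form of the Rademacher chaos bound of [20], and we include a short proof. Order the pairs $i<j$ by $|x_i-x_j|$, and let $\Sigma_k$ be the partial sums of $\xi_i\xi_j$ in this order. Each $K_\sigma$ is a probability mixture of the kernels $\mathbf 1\{|x-x'|\le a\}$. So the supremum in (5.1) is at most $m+2\max_k|\Sigma_k|$.

By Bonami's inequality [1], a block of $2^l$ terms has fourth moment at most $81\cdot4^l$. There are at most $m^22^{-l}$ dyadic blocks of this length, and each $\Sigma_k$ uses at most one of them. Hence
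$$\mathbb E\max_k|\Sigma_k|\le\sum_{2^l\le m^2}(81m^22^l)^{1/4}\le Cm,$$
which proves (5.1).

The contraction principle for Rademacher averages remains valid when a term independent of the signs is added inside the supremum [14]. Together with symmetrization and (5.1), it gives

$$
\mathbb E\sup_{\sigma,\,g\in\mathcal H_\sigma}\big\{\mathcal E(g)-\mathcal E_{\mathbf z}(g)-\lambda\|g\|_\sigma^2\big\}
\le2\,\mathbb E\sup_{\sigma,\,g\in\mathcal H_\sigma}\Big\{\frac1m\sum_i\xi_ig(x_i)-\frac\lambda2\|g\|_\sigma^2\Big\}\le\frac C{\lambda m}.
$$

Take $\sigma$ and $g$ from Proposition 1. The definition of $f_{\mathbf z,\lambda}$ yields

$$
\mathbb E\,\mathcal E(f_{\mathbf z,\lambda})-\mathcal E(f)\le M\|g-f\|_1+\lambda\|g\|_\sigma^2+\frac C{\lambda m}+\frac1m.
$$

Since $\log(1/h)\asymp L$, we have $\sigma^{-d}\asymp m\delta^2$. The right side is therefore at most $C(\mathbb K(f,h^2)+\delta)$. Now apply (1.2). □

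### 5.2 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* By (2.1), $h_m\to0$. Lemma 1 and the hypothesis give $ch_m\le\varepsilon_m(f)\le Ch_m^{2\theta}$. Since $h_m=(m_*\varepsilon_m(f)^2)^{-1/d}$, it follows that

$$
c\,m_*^{-1/(d+2)}\le\varepsilon_m(f)\le C\,m_*^{-2\theta/(4\theta+d)}.
$$

So Theorem 3 and Proposition 2 both apply with $h=h_m$ and $\delta=\varepsilon_m(f)$. They give the outer inequalities, and Lemma 7 gives the middle one. □

*Proof of Theorem 2.* (a) Suppose that $f\in(L^1(X),H^1_2(X))_\theta$. Apply Proposition 2 with $h=m_*^{-1/(4\theta+d)}$, for which $\delta=h^{2\theta}=r_m(\theta)$. This gives $e_m^{\rm multi}(f)=O(r_m(\theta))$ with the stated $\lambda$. By Lemma 7, that bound implies $e_m^{\rm oracle}(f)=O(r_m(\theta))$.

Now suppose that $f\notin(L^1(X),H^1_2(X))_\theta$. Since $\mathbb K(f,\cdot)$ is bounded, there are $t_k\to0$ and $a_k\to\infty$ with

$$
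\mathbb K(f,t_k^2)\ge a_kt_k^{2\theta},\qquad a_k\le\log(1/t_k).
$$

Let $m=m_k\ge3$ be the least integer for which $\delta_k:=(m_*t_k^d)^{-1/2}\le a_kt_k^{2\theta}$. Then $\delta_k\sim a_kt_k^{2\theta}$, and hence

$$
\frac{\delta_k}{r_{m_k}(\theta)}\sim a_k^{d/(4\theta+d)}\to\infty,\qquad\delta_k=m_k^{-2\theta/(4\theta+d)+o(1)}.
$$

We may assume that the $m_k$ are distinct. As $2\theta/(4\theta+d)\le1/3$, condition (2.2) holds with $h(m_k)=t_k$. Theorem 3 gives $e_{m_k}^{\rm oracle}(f)\ge c\delta_k$. So $e_m^{\rm oracle}(f)$ is not $O(r_m(\theta))$.

(b) Take $h=a\,m_*^{-1/(d+2)}$, so that $\delta=a^{-d/2}m_*^{-1/(d+2)}$. If the constant $a$ is large enough, Lemma 1 gives $\mathbb K(f,h^2)\ge ch\ge\delta$. Theorem 3 completes the proof. □
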